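\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\z}{\mathbf z}
\newcommand{\ep}{\varepsilon}

\title{A Short Derivation of the Microscopic Kernels of the Massive
Chiral Gaussian Orthogonal and Symplectic Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abild-Pedersen and Vernizzi expressed the scalar kernels of the chiral
Gaussian Orthogonal Ensemble ($\chi$GOE, with an even number of eigenvalues)
and of the chiral Gaussian Symplectic Ensemble ($\chi$GSE) as the massive
unitary kernel plus finitely many corrections, for any number of flavors, any
masses and any topological charge. We derive these formulas from one partial
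fraction expansion, without using Widom's theorem. We then prove that they pass
to the double microscopic limit: the integrals in the corrections converge, and
the matrices to be inverted remain invertible. Both facts follow from a
comparison with the massless ensemble. For the $\chi$GOE at topological charge
$0$ or $\pm1$ the formulas are read by analytic continuation, which we justify.
\end{abstract}

\section{Introduction}

Chiral Random Matrix Theory describes the smallest eigenvalues of the Euclidean
Dirac operator in gauge theories with broken chiral symmetry \cite{SV,V}. Two
colors with fundamental quarks lead to the orthogonal ensemble ($\beta=1$), and
adjoint quarks lead to the symplectic ensemble ($\beta=4$). The effect of the
quark masses is seen in the double microscopic limit, where masses and
eigenvalues shrink at the same rate.

For $\beta=2$ this limit was computed in \cite{DN,WGW}. For $\beta=1,4$, Akemann
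and Kanzieper \cite{AK} treated $\beta$-fold degenerate masses. Nagao and
Nishigaki \cite{NN} used skew-orthogonal polynomials to write the correlation
functions as ratios of Pfaffians, for general masses at $\beta=1$ and for
pairwise equal masses at $\beta=4$. Abild-Pedersen and Vernizzi \cite{APV} gave
formulas for both ensembles with no condition on the masses. They write the
scalar kernel as the massive unitary kernel plus a correction of rank at most
$N_f+1$. It is built from Laguerre determinants at finite $N$, and from Bessel
determinants in the limit.

The derivation in \cite{APV} rests on a general theorem of Widom \cite{W}. To
apply it one normalizes the massive orthogonal polynomials, evaluates the
integrals in their differentiation formula, constructs two subspaces by solving
linear conditions, and expands a commutator in the resulting basis. In the last
step of \cite{APV}, the integrals in the correction are assumed to have limits,
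and the invertibility of the limiting matrices is not examined.

Here the commutator computation and Widom's theorem are both replaced by one
identity, Lemma~\ref{key}, which is the partial fraction expansion of $w'/w$ for
the weight $w$. The finite-$N$ formulas follow from it by a page of linear
algebra. The same argument covers both values of $\beta$, both parities of $N_f$,
and degenerate masses. We also prove the two facts left open in the limit. In
doing so we find that the interchange of limit and integration proposed in
\cite{APV} for $\beta=4$ misses a term, and we supply that term.

Several ingredients are borrowed. The shape of the formulas is Widom's, as is
the observation that his matrix $B$ vanishes for the Laguerre weight
\cite[Sect.~4]{W}. The use of $w'/w$ to relate skew products to orthogonal
polynomials appears also in \cite{AFNM}. Deift, Gioev, Kriecherbauer and
Vanlessen \cite[Sect.~2]{DGKV} take the reproducing kernel at the origin as a
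basis function, and they rewrite Widom's result in terms of antisymmetric
matrices. In Section~\ref{s:kernels} we obtain such a form first and deduce
Widom's from it. The determinant identity \eqref{stoj} is due to Stojanovic
\cite{St}, and Kriecherbauer and Shcherbina \cite{KS} used it to control Widom's
matrix by comparison with the Gaussian weight. The determinants of
Section~\ref{s:poly} are a form of Christoffel's formula that is familiar from
the unitary case \cite{DN,WGW,APV}.

Sections~\ref{s:ens} and~\ref{s:corr} define the ensembles and display the
formulas to be proved. Sections~\ref{s:poly} and~\ref{s:space} construct the
functions that enter them. Section~\ref{s:kernels} proves the formulas at finite
$N$, and Section~\ref{s:limit} takes the limit. The appendices contain one
normalization constant and the two lowest topological sectors at $\beta=1$. Apart
from textbook facts on orthogonal polynomials, we quote only the standard
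formulas \eqref{bruijn}--\eqref{matrix}. As in \cite{APV}, the potential is
Gaussian and universality is not discussed. As in Widom's method, $N$ is even
when $\beta=1$.

\section{The ensembles}\label{s:ens}

Take $N_f\ge0$ flavors with masses $m_j>0$, not necessarily distinct, and
$N_0\ge0$ massless flavors. Only the absolute value $\nu$ of the topological
charge matters. The squared nonzero Dirac eigenvalues
$\lambda_1,\dots,\lambda_N$ have density proportional to
\[
\prod_{i<l}|\lambda_i-\lambda_l|^\beta\prod_{i=1}^N
\lambda_i^{\beta(\nu+1)/2-1+N_0}\,e^{-\beta N\lambda_i/2}
\prod_{j=1}^{N_f}(\lambda_i+m_j^2).
\]
Define an even integer $M$, an exponent $\alpha$ and a multiplicity $\chi$ by
\[
\begin{array}{llll}
\beta=1: & M=N, & \alpha=\nu-1+2N_0, & \chi=2,\\
\beta=4: & M=2N, & \alpha=2\nu+1+N_0, & \chi=1.
\end{array}
\]
We use the microscopic variables $x=M^2\lambda$ and $\mu_j=Mm_j$ from the start.
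The double microscopic limit is then $M\to\infty$ with $x$ and $\mu_j$ fixed, and
a tilde denotes this limit.

Put $z_j=-\mu_j^2$. Let $\z$ be the list, of length $k=\chi N_f$, that contains
each $z_j$ exactly $\chi$ times, and set
\begin{equation}\label{weight}
w(x)=x^\alpha\,\pi(x)\,e^{-x/M},\qquad \pi(x)=\prod_{z\in\z}(x-z).
\end{equation}
The $\chi$GOE consists of $M$ points with weight $\sqrt w$, and the $\chi$GSE of
$M/2$ points with weight $w$. We also use the $\beta=2$ ensemble of $M$ points
with weight $w$. Let $Z_1,Z_4,Z_2$ be the three partition functions, integrated
over ordered points. A superscript $\circ$ means that $\z$ is replaced by
$\mathbf 0=(0,\dots,0)$, so that
\[
w^\circ(x)=x^\gamma e^{-x/M},\qquad \gamma=\alpha+k .
\]

We have $\alpha>0$ except when $\beta=1$, $N_0=0$ and $\nu=0,1$. These two
cases, $\alpha=-1$ and $\alpha=0$, are treated in Appendix~\ref{a:low}. In the
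main text $\alpha$ is any positive real number, unless stated otherwise.

\section{Correlation functions for $\beta=1$ and $\beta=4$}\label{s:corr}

Write $(f,g)=\int_0^\infty fg$ and
$\ep f(x)=\int_0^xf-\frac12\int_0^\infty f$. The operator $\ep$ is antisymmetric.
Let $\HH$ be the space of functions $p\sqrt w$, where $p$ is a polynomial of
degree less than $M$. Let $K$ be the orthogonal projection onto $\HH$; its kernel
is the unitary kernel. Every $\varphi\in\HH$ vanishes at $0$ and $\infty$ and has
an integrable derivative, so $\ep\varphi'=\varphi$.

Define two antisymmetric operators on $\HH$ by $D\varphi=K\varphi'$ and
$E\varphi=K\ep\varphi$. The integration formulas of Andr\'eief and de Bruijn
(see \cite{TW}) give
\begin{equation}\label{bruijn}
\det(2D)=Z_4^2/Z_2,\qquad \det(2E)=Z_1^2/Z_2,
\end{equation}
so $D$ and $E$ are invertible. The scalar kernels $S^{(\beta)}(x,y)$ are the
kernels of the operators defined by
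\begin{equation}\label{defS}
S^{(4)}=\frac{d}{dx}\,D^{-1}K,\qquad (S^{(1)})^T=\ep\,E^{-1}K .
\end{equation}
By \cite{TW}, the correlation functions are the quaternion determinants of
\begin{equation}\label{matrix}
\frac\chi2\begin{pmatrix}
S^{(\beta)}(x,y)&-\partial_yS^{(\beta)}(x,y)\\[2pt]
\int_y^xS^{(\beta)}(t,y)\,dt-\frac12\delta_{\beta1}\operatorname{sgn}(x-y)
&S^{(\beta)}(y,x)
\end{pmatrix}.
\end{equation}

Let $n=N_f+1$. Given functions $\psi_1,\dots,\psi_{2n}$, form the $2n\times2n$
matrices
\[
A=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad
B_{ij}=(\ep\psi_i,\psi_j),\qquad
C=\begin{pmatrix}I&0\\0&0\end{pmatrix}+BA .
\]
Let $A_0$ consist of the first $n$ columns of $A$, and $C_0$ of the first $n$
rows of $C$. Let $C_{00}$ be the upper left $n\times n$ block of $C$. The
formulas to be proved are
\begin{align}
S^{(4)}(x,y)&=K(x,y)-\sum_{i>n}\sum_{j=1}^{2n}
[A_0C_{00}^{-1}C_0]_{ij}\,\psi_i(x)\,\ep\psi_j(y),\label{S4}\\
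S^{(1)}(x,y)&=K(x,y)-\sum_{i\le n}\sum_{j=1}^{2n}
[AC(I-BAC)^{-1}]_{ji}\,\psi_i(x)\,\ep\psi_j(y),\label{S1}
\end{align}
with the explicit $K$ and $\psi_i$ of the next two sections. For an invertible
diagonal matrix $\Lambda$, the right sides are unchanged under
$\psi\to\Lambda\psi$, $A\to\Lambda^{-1}A\Lambda^{-1}$. We have used this freedom
to absorb into the $\psi_i$ the diagonal blocks that $A$ has in \cite{APV}.

\section{Orthogonal polynomials with masses}\label{s:poly}

For real $a$ and $d\in\{M-1,M\}$ let $\ell_d^a(x)=M^{-a}L_d^{(a)}(x/M)$, where
$L_d^{(a)}$ is the Laguerre polynomial. We use three classical facts:
\begin{gather}
\ell_M^{a-1}(x)=a\,\ell_{M-1}^a(x)-x\,\ell_{M-1}^{a+1}(x),\label{rec}\\
\ell_d^a(x)\to\tilde\ell^a(x)=x^{-a/2}J_a(2\sqrt x)
\quad\text{locally uniformly in }\mathbb C,\label{MH}\\
x^{a/2}e^{-x/2M}\ell_d^a(x)=O(x^{-1/6})
\quad\text{for $x\ge1$, uniformly in $M$.}\label{bound}
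\end{gather}
The first follows from the Rodrigues formula, and the second is
\cite[Thm.~8.1.3]{Sz}. The third is \cite[Thm.~7.6.4]{Sz} for $x\le M$, and
\cite[Thm.~8.91.2]{Sz} with $\lambda=a/2+1/6$ for $x\ge M$. Note that
$\tilde\ell^a(-\mu^2)=\mu^{-a}I_a(2\mu)$.

Define the symmetric polynomials
\begin{equation}\label{Delta}
\Delta_d^a(y_1,\dots,y_p)=
\frac{\det\big[\,y_i^s\,\ell_d^{a+s}(y_i)\big]_{i=1,\dots,p;\ s=0,\dots,p-1}}
{\prod_{i<l}(y_l-y_i)},
\end{equation}
with value $1$ for $p=0$. For any list $\z$, expansion along the last row gives
\begin{gather}
\pi(x)\,\Delta_d^a(\z,x)=\sum_{s=0}^k b_s\,x^s\ell_d^{a+s}(x),
\qquad b_k=\Delta_d^a(\z),\label{expand}\\
\Delta_d^a(\z,0)=\ell_d^a(0)\,\Delta_d^{a+1}(\z).\label{zero}
\end{gather}
Division by the Vandermonde determinant replaces the rows by divided
differences, which are Cauchy integrals. Hence, by \eqref{MH}, the $b_s$ and
$\Delta_d^a$ converge locally uniformly, also at coinciding arguments. The limit
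$\tilde\Delta^a$ is the Bessel determinant obtained by writing $\tilde\ell$ for
$\ell_d$ in \eqref{Delta}.

\begin{lemma}\label{chr}
Let $\z$ be any list of negative numbers. If $\alpha\ge-1$, then
$\Delta_d^\alpha(\z)\ne0$ and $\tilde\Delta^\alpha(\z)\ne0$. If $\alpha>-1$, then
$\Delta_d^\alpha(\z,x)$ is an orthogonal polynomial of degree $d$ for the weight
\eqref{weight}.
\end{lemma}

\begin{proof}
Let $\alpha>-1$ and suppose that $\Delta_d^\alpha(\z)\ne0$, as is true for $k=0$.
By \eqref{expand}, $\Delta_d^\alpha(\z,x)$ has degree $d$. Each term
$x^s\ell_d^{\alpha+s}$ is orthogonal to the polynomials of degree less than $d$
for the weight $x^\alpha e^{-x/M}$. So $\Delta_d^\alpha(\z,x)$ is orthogonal to
them for $w$. Its zeros are therefore positive, and induction on $k$ applies.

The same induction works in the limits $\alpha\downarrow-1$ and $M\to\infty$. By
Hurwitz's theorem the limit function has no negative zero unless it vanishes
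identically. This is excluded by $b_k\ne0$, because the functions on the right of
\eqref{expand} are linearly independent. For finite $M$ they have different
degrees. In the limit, the coefficient of $x^p$ in $x^s\tilde\ell^{\alpha+s}$ is
$(-1)^p/(p!\,\Gamma(p+\alpha+1))$ times a polynomial in $p$ of degree $s$.
\end{proof}

The unitary kernel is a ratio of these determinants:
\begin{equation}\label{K}
K(x,y)=\sqrt{w(x)w(y)}\;\KK(x,y),\qquad
\KK(x,y)=c\,\frac{\Delta_{M-1}^\alpha(\z,x,y)}{\Delta_M^\alpha(\z)},
\end{equation}
where $c=M^\alpha\Gamma(M)/\Gamma(M+\alpha)\to1$. Appendix~\ref{a:norm} recalls
the standard argument and computes $c$.

\section{Differentiation on the space $\HH$}\label{s:space}

Write $\Delta=\Delta_M^\alpha(\z)$, and let $\z\setminus z_j$ be the list $\z$
with one copy of $z_j$ removed. For $j=1,\dots,N_f$ put
\begin{equation}\label{psi}
\begin{aligned}
u_0&=\frac c2\,\sqrt w\;\frac{\Delta_{M-1}^{\alpha+1}(\z,x)}{\Delta},&\qquad
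v_0&=\frac{\sqrt w}{x}\;\frac{\Delta_M^{\alpha-1}(\z,x)}{\Delta},\\
u_j&=\frac{\chi c}2\,\sqrt w\;\frac{\Delta_{M-1}^{\alpha}(\z,z_j,x)}{\Delta},&
v_j&=\frac{\sqrt w}{x-z_j}\;\frac{\Delta_M^{\alpha}(\z\setminus z_j,x)}{\Delta},
\end{aligned}
\end{equation}
and let $(\psi_1,\dots,\psi_{2n})=(u_0,\dots,u_{N_f},v_0,\dots,v_{N_f})$. Up to
constant factors and ordering, these are the functions of \cite{APV}. They are
integrable, and the $u$'s lie in $\HH$.

\begin{lemma}\label{key}
The functions $v_0,\dots,v_{N_f}$ are orthogonal to $\HH$, and for all
$\varphi\in\HH$
\begin{equation}\label{id}
\varphi'=D\varphi+\sum_{j=0}^{N_f}(u_j,\varphi)\,v_j .
\end{equation}
\end{lemma}

\begin{proof}
The orthogonality is Lemma~\ref{chr} for the weights $w/x$ and $w/(x-z_j)$. Let
$\varphi=p\sqrt w$, and let $\equiv$ denote equality modulo $\HH$. The partial
fraction expansion of $w'/w$ gives
\[
\varphi'\equiv\frac\alpha2\,p(0)\,\frac{\sqrt w}{x}
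+\frac\chi2\sum_{j\ge1}p(z_j)\,\frac{\sqrt w}{x-z_j}.
\]
For $j\ge1$ we have $v_j\equiv\sqrt w/(x-z_j)$. Also
$u_j=\frac\chi2\sqrt w\,\KK(x,z_j)$, so $(u_j,\varphi)=\frac\chi2p(z_j)$ by the
reproducing property. In the same way \eqref{zero} gives
$v_0\equiv\ell_M^{\alpha-1}(0)\sqrt w/x$ and
$(u_0,\varphi)=p(0)/(2\ell_{M-1}^\alpha(0))$. By \eqref{rec},
$\ell_M^{\alpha-1}(0)=\alpha\,\ell_{M-1}^\alpha(0)$. Thus
$\varphi'-\sum_j(u_j,\varphi)v_j$ lies in $\HH$, and applying $K$ shows that it
equals $D\varphi$.
\end{proof}

\section{The kernels $S^{(\beta)}(x,y)$ at finite $N$}\label{s:kernels}

\begin{theorem}\label{t:finite}
Let $N$ be even if $\beta=1$. For any number of flavors, any masses and any
topological charge, the matrices $C_{00}$ and $I-BAC$ are invertible, and the
scalar kernels are given by \eqref{S4} and \eqref{S1}, with $K$ from \eqref{K}
and $\psi_i$ from \eqref{psi}. In the two cases $\alpha=-1,0$ of $\beta=1$, the
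quantities on the right are defined by analytic continuation in $\alpha$.
\end{theorem}

\begin{proof}[Proof for $\alpha>0$]
We prove both formulas for each weight \eqref{weight}. The operator
$P=\ep E^{-1}K$ fixes $\ep\HH$ pointwise and satisfies $KP=K$. Put
\[
g_i=D^{-1}u_i\in\HH,\qquad h_i=(1-P)\,\ep v_i\perp\HH .
\]
Let $\varphi\in\HH$. First write \eqref{id} for $D^{-1}\varphi$ and use the
antisymmetry of $D$. Then apply $(1-P)\ep$ to \eqref{id} itself. The results are
\[
S^{(4)}\varphi=\varphi-\sum_i(g_i,\varphi)\,v_i,\qquad
P\varphi=\varphi-\sum_i(u_i,\varphi)\,h_i .
\]
Since $S^{(4)}$ and $P$ vanish on $\HH^\perp$, this means
\begin{equation}\label{short}
S^{(4)}(x,y)=K(x,y)-\sum_iv_i(x)g_i(y),\qquad
S^{(1)}(x,y)=K(x,y)-\sum_iu_i(x)h_i(y).
\end{equation}

Next we express $g_i$ and $h_i$ through the $\ep\psi_j$. Define $n\times n$
matrices by $G_{ji}=(u_j,g_i)$ and $H_{ji}=-(v_j,h_i)$. The matrix $G$ is
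antisymmetric because $D$ is. By \eqref{id}, $g_i'=u_i+\sum_jG_{ji}v_j$. By
definition $h_i=\ep(v_i+q_i)$ with some $q_i\in\HH$. For all $\varphi\in\HH$,
\eqref{id} gives
\[
(q_i,\varphi)=(h_i',\varphi)=-(h_i,\varphi')=\sum_jH_{ji}\,(u_j,\varphi),
\]
so $q_i=\sum_jH_{ji}u_j$. Therefore
\begin{equation}\label{gh}
g_i=\ep u_i+\sum_jG_{ji}\,\ep v_j,\qquad h_i=\ep v_i+\sum_jH_{ji}\,\ep u_j .
\end{equation}

It remains to identify the coefficients. Take the scalar product of \eqref{gh}
with each $\psi_l$, and use $(v_j,g_i)=(u_j,h_i)=0$. We find
$B\binom IG=-\binom G0$ and $B\binom HI=\binom0H$, that is,
\begin{equation}\label{eig}
C\binom GI=0,\qquad C\binom IH=\binom IH .
\end{equation}
The first $n$ rows of \eqref{eig} say that $C_0=C_{00}\,(I,\,-G)$ and
$C_{00}(I-GH)=I$. So $C_{00}$ is invertible and $C_{00}^{-1}C_0=(I,\,G^T)$.
Together with \eqref{short} and \eqref{gh}, this is \eqref{S4}. From \eqref{eig}
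we also get
\[
(I-BAC)\begin{pmatrix}I&G\\H&I\end{pmatrix}=\begin{pmatrix}I&G\\0&I\end{pmatrix}.
\]
So $\det(I-BAC)=1/\det(I-GH)=\det C_{00}$, and the first $n$ columns of
$AC(I-BAC)^{-1}$ are $AC\binom IH=\binom HI$. This is \eqref{S1}.
\end{proof}

Two consequences will be needed. First, applying $K\ep$ to \eqref{id} gives
$ED\varphi=\varphi-\sum_j(u_j,\varphi)K\ep v_j$. Hence
$\det(ED)=\det[\delta_{ij}-(u_i,\ep v_j)]=\det C_{00}$, and by \eqref{bruijn}
\begin{equation}\label{stoj}
\det(I-BAC)=\det C_{00}=4^{-M}\,(Z_1Z_4/Z_2)^2 .
\end{equation}
Second, if $N_f=0$ then $G$ is an antisymmetric $1\times1$ matrix. So $G=0$ and
$\ep u_0=g_0\in\HH$. This function vanishes at the origin and is orthogonal to
$v_0$. Thus
\begin{equation}\label{massless}
\int_0^\infty u_0=0,\qquad B=0,\qquad C_{00}=1\qquad\text{when }N_f=0 .
\end{equation}

\section{The double microscopic limit}\label{s:limit}

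\begin{theorem}\label{t:limit}
Fix the numbers of flavors, the topological charge and the rescaled masses
$\mu_j$. Let $N\to\infty$, through even values if $\beta=1$. Read the cases
$\alpha=-1,0$ as in Theorem~\ref{t:finite}.
\begin{enumerate}
\item[(a)] $K$ and $\psi_i$ converge to the expressions \eqref{K} and
\eqref{psi} in which $c$, $w$ and $\Delta_d^a$ are replaced by $1$,
$x^\alpha\pi(x)$ and the Bessel determinants $\tilde\Delta^a$.
\item[(b)] $\ep\psi_i$ and $B$ converge. For $\alpha>0$ the limits are the
absolutely convergent integrals \eqref{epslim} and \eqref{Blim} below.
\item[(c)] $\tilde C_{00}$ and $I-\tilde BA\tilde C$ are invertible.
\end{enumerate}
Hence $S^{(4)}$ and $S^{(1)}$ converge to \eqref{S4} and \eqref{S1} with every
ingredient replaced by its limit. The convergence is locally uniform for $x,y>0$,
derivatives included. All correlation functions converge to those obtained from
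$\tilde S^{(\beta)}$ through \eqref{matrix}.
\end{theorem}

\begin{proof}[Proof for $\alpha>0$]
(a) The determinants converge, and the common denominator has a nonzero limit by
Lemma~\ref{chr}. The convergence is locally uniform in
$\mathbb C\setminus(-\infty,0]$, so it extends to derivatives.

(b) The $\psi_i$ decay too slowly for dominated convergence. We subtract their
massless part, whose integrals are known from \eqref{massless}. For
$0\le s\le k+1$ let
\[
\Phi_s(x)=x^{\gamma/2-s}e^{-x/2M}\ell_{M-1}^{\gamma+1-s}(x),\qquad
\tilde\Phi_s(x)=x^{-(s+1)/2}J_{\gamma+1-s}(2\sqrt x).
\]
By \eqref{bound}, $\Phi_s=O(x^{-2/3-s/2})$ for $x\ge1$. All estimates below are
uniform in $M$. For $N_f=0$ and exponent $\gamma$, the functions \eqref{psi} are
$u_0=\frac c2\Phi_0$ and, by \eqref{rec}, $v_0=\gamma\Phi_1-\Phi_0$. So
\eqref{massless} gives
\begin{equation}\label{exact}
\int_0^\infty\Phi_0=0,\qquad(\ep\Phi_0,\Phi_1)=0 .
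\end{equation}

Insert \eqref{expand} into \eqref{psi}, and use \eqref{rec} for the $v$'s. Each
$\psi_i$ becomes $\sqrt w/((x-z)\pi)$ times a linear combination of the functions
$x^s\ell_{M-1}^{\alpha+s}$ with $0\le s\le k+1$. Here $z=z_j$ for $u_j$ with
$j\ge1$, and $z=0$ otherwise. Reversing the order of the terms, we obtain
\begin{equation}\label{decomp}
\psi_i(x)=\frac{x}{x-z}\sqrt{\frac{x^k}{\pi(x)}}\;
\sum_{s=0}^{k+1}a_{is}\,\Phi_s(x).
\end{equation}
The constants $a_{is}$ converge because the $b_s$ do. The factor in front does
not depend on $M$ and is $1+O(1/x)$. Put
\[
\eta_i=a_{i0}\Phi_0+a_{i1}\Phi_1,\qquad r_i=\psi_i-\eta_i ,
\]
and let $F$ stand for $\psi_i$ or $\eta_i$. For $x\ge1$ we have
\[
F=O(x^{-2/3}),\qquad F-a_{i0}\Phi_0=O(x^{-7/6}),\qquad r_i=O(x^{-5/3}).
\]
For $x\le1$ all three are $O(x^{\alpha/2-1})$. By \eqref{exact},
$\int_0^\infty F=\int_0^\infty(F-a_{i0}\Phi_0)$. Dominated convergence now shows
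that $\ep F=O((1+x)^{1/3})$ converges locally uniformly to
\begin{equation}\label{epslim}
\widetilde{\ep F}(x)=\int_0^x\tilde F
-\frac12\int_0^\infty\big(\tilde F-\tilde a_{i0}\tilde\Phi_0\big).
\end{equation}
Again by \eqref{exact}, $(\ep\eta_i,\eta_j)=0$, so
$B_{ij}=(\ep\psi_i,r_j)-(\ep\eta_j,r_i)$. Both integrands are $O(x^{-4/3})$ for
$x\ge1$. Hence $B_{ij}$ converges to
\begin{equation}\label{Blim}
\tilde B_{ij}=(\widetilde{\ep\psi_i},\tilde r_j)-(\widetilde{\ep\eta_j},\tilde r_i).
\end{equation}

(c) For the weight $w^\circ$ the right side of \eqref{stoj} equals $1$, by
\eqref{massless}. Since $w\ge w^\circ$, we have $Z_1\ge Z_1^\circ$ and
$Z_4\ge Z_4^\circ$. With the value \eqref{Z2} of $Z_2/Z_2^\circ$ we get
\begin{equation}\label{lower}
\det C_{00}=\left(\frac{Z_1}{Z_1^\circ}\,\frac{Z_4}{Z_4^\circ}\,
\frac{\Delta_M^\alpha(\mathbf 0)}{\Delta_M^\alpha(\z)}\right)^2
\ge\left(\frac{\Delta_M^\alpha(\mathbf 0)}{\Delta_M^\alpha(\z)}\right)^2 .
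\end{equation}
The right side has a positive limit, because
$\tilde\Delta^\alpha(\mathbf 0)=\prod_{s<k}1/\Gamma(\alpha+s+1)$ by \eqref{zero}.
By \eqref{stoj} the same bound holds for $\det(I-BAC)$.
\end{proof}

We end with two comparisons with \cite{APV}, both for $\alpha>0$.

First, the improper integral $\int_0^\infty\tilde\Phi_0=\int_0^\infty J_{\gamma+1}$
equals $1$, whereas $\int_0^\infty\Phi_0=0$ for every even $M$. Thus
\eqref{epslim} reads
$\widetilde{\ep\psi_i}=\ep\tilde\psi_i+\frac12\tilde a_{i0}$. Taking the limit
under the integral sign, as proposed in \cite{APV} for $\beta=4$, loses the last
term. This happens already at $N_f=0$.

Second, in the limiting functions of \cite{APV} each determinant
$\tilde\Delta^a(\dots,x)$ of \eqref{psi} is divided by $\tilde\Delta^a(\dots)$,
with no further constant. In that normalization the identity blocks of $A$ become
diagonal blocks with the positive entries
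\[
\frac12\,\frac{\tilde\Delta^{\alpha+1}(\z)\,\tilde\Delta^{\alpha-1}(\z)}
{\tilde\Delta^\alpha(\z)^2},\qquad
\frac\chi2\,\frac{\tilde\Delta^\alpha(\z,z_j)\,\tilde\Delta^\alpha(\z\setminus z_j)}
{\tilde\Delta^\alpha(\z)^2}.
\]
The corresponding entries are printed in \cite{APV} with a minus sign. The case
$N_f=0$ checks both the sign and the extra term. There Theorem~\ref{t:limit} gives
\[
\tilde S^{(4)}=\tilde K-\frac{J_{\alpha-1}(2\sqrt x)}{2\sqrt x}
\int_0^{2\sqrt y}\!J_{\alpha+1},\qquad
\tilde S^{(1)}=\tilde K+\frac{J_{\alpha+1}(2\sqrt x)}{2\sqrt x}
\int_{2\sqrt y}^\infty\!J_{\alpha-1}.
\]
These are the known hard edge kernels \cite[Thm.~1.1]{DGKV}, written there in
the variables $4x$ and $4y$.

\section{Conclusions}

The derivative of a function in $\HH$ leaves $\HH$ only through the poles of
$w'/w$, one at the origin and one for each massive flavor. This fact,
eq.~\eqref{id}, yields the scalar kernels of the massive $\chi$GSE and, for even
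$N$, of the massive $\chi$GOE. Its massless case gives the two exact integrals
and the normalization that control the double microscopic limit. The correlators
of the Dirac eigenvalues $\xi$ follow from the change of variables $x=\xi^2$.

\appendix

\section{Normalization of the unitary kernel}\label{a:norm}

Let $\alpha>-1$. Let $Q_d(\z)$ be the $\beta=2$ partition function of $d$ ordered
points with the weight \eqref{weight}; it is a symmetric polynomial in $\z$. By
Heine's formula \cite[Sect.~2.2]{Sz}, $Q_d(\z,x)$ is an orthogonal polynomial of
degree $d$ for $w$. By Lemma~\ref{chr}, the ratio $Q_d/\Delta_d^\alpha$ is then
independent of its last argument, and by symmetry of all its arguments. In
particular
\begin{equation}\label{Z2}
Z_2/Z_2^\circ=\Delta_M^\alpha(\z)/\Delta_M^\alpha(\mathbf 0).
\end{equation}

For $y<0$, both $\KK(x,y)$ and $Q_{M-1}(\z,x,y)$ are orthogonal polynomials of
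degree $M-1$ in $x$ for the weight $(x-y)w(x)$. Their ratio is thus independent
of $x$, and by symmetry of $y$. Setting $x=y$ and integrating against $w$ gives
$M$ and $MQ_M(\z)$ respectively, so $\KK=Q_{M-1}(\z,x,y)/Q_M(\z)$. This proves
\eqref{K} with a constant $c$ that does not depend on $\z,x,y$.

To find $c$, send all arguments to $0$. Use \eqref{zero} and the Laguerre values
\begin{equation}\label{values}
\ell_d^a(0)=M^{-a}\binom{d+a}{d},\qquad
\KK^\circ(0,0)=\frac{\ell_{M-1}^{\gamma+1}(0)}{\Gamma(\gamma+1)}.
\end{equation}
The result is
\[
c=\frac{1}{\Gamma(\gamma+1)\,\ell_{M-1}^\gamma(0)}
\prod_{s=0}^{k-1}\frac{M+\alpha+s}{M}
=\frac{M^\alpha\,\Gamma(M)}{\Gamma(M+\alpha)} .
\]

\section{The sectors $\nu=0,1$ at $\beta=1$}\label{a:low}

We prove Theorems~\ref{t:finite} and~\ref{t:limit} for $\alpha=-1,0$. In the
basis $\varphi_i=x^i\sqrt w$, definition \eqref{defS} reads
$S^{(1)}(x,y)=-\sum\varphi_i(x)\,T_{il}\,\ep\varphi_l(y)$, where $T$ is the
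inverse of the matrix $[(\varphi_i,\ep\varphi_l)]$. In this form it is the scalar
kernel of \cite{TW} for all $\alpha>-2$, and it is analytic in $\alpha$. By
Lemma~\ref{chr}, the expressions \eqref{K} and \eqref{psi} are analytic near
every $\alpha\ge-1$, and part (a) holds there as before. It remains to continue
$\ep\psi_i$ and $B$, to prove their convergence, and to bound $\det C_{00}$ from
below.

\paragraph{The integrals near the origin.}
Fix $\delta>0$ smaller than every $\mu_j^2$, and split all integrals at $\delta$.
Write $\psi_i=x^{\alpha/2-1}\sum_{p\ge0}e_{ip}x^p$. As $M\to\infty$ these power
series converge uniformly on a disc of radius larger than $\delta$. The only
pieces that need continuation are
\[
\int_0^\delta\psi_i=\sum_p\frac{e_{ip}\,\delta^{p+\alpha/2}}{p+\alpha/2},\qquad
\int_0^\delta\psi_j(x)\int_0^x\psi_i(t)\,dt\,dx
=\sum_{p,q}\frac{e_{ip}\,e_{jq}\,\delta^{p+q+\alpha}}{(p+\alpha/2)(p+q+\alpha)} .
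\]
The coefficient $e_{i0}$ is zero unless $\psi_i=v_0$. In that case it is
$\sqrt{\pi(0)}\,\ell_M^{\alpha-1}(0)=\sqrt{\pi(0)}/(c\,\Gamma(\alpha))$.

For $\alpha\ge-1$ a factor in a denominator vanishes in only three situations:
$p=0$ at $\alpha=0$; $p+q=0$ at $\alpha=0$; and $p+q=1$ at $\alpha=-1$. Each
vanishing factor is cancelled by its own factor $1/\Gamma(\alpha)$, coming from
$e_{i0}$ or $e_{j0}$. So both series are analytic near every $\alpha\ge-1$. Since
$c\to1$, Cauchy's estimates show that they converge termwise as $M\to\infty$.

\paragraph{The integrals away from the origin.}
The single and double integrals over $(\delta,\infty)$ are analytic in $\alpha$.
If $N_f\ge1$, then $\gamma\ge1$, so \eqref{exact} holds. The proof of (b) then
applies to $\psi_i\mathbf 1_{(\delta,\infty)}$ with the same $\eta_i$, which is
$O(x^{-1/2})$ near $0$. Hence these integrals converge as $M\to\infty$.

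If $N_f=0$, then $B=0$ and $C_{00}=1$ for all $\alpha$, and only single integrals
remain. The integral $\int_\delta^\infty\Phi_1$ converges by domination. The
integral $\int_\delta^\infty\Phi_0$ converges because it equals
$-\int_0^\delta\Phi_0$, an identity that continues to all $\alpha>-2$.

\paragraph{The determinant.}
Let $N_f\ge1$. The equality in \eqref{lower} continues to $\alpha>-1$, where all
the partition functions converge. So the inequality holds there too, and this
settles $\alpha=0$.

As $\alpha\downarrow-1$, \eqref{zero} and \eqref{values} give
$\Delta_M^\alpha(\mathbf 0)/(\alpha+1)\to\prod_{s=0}^{k-2}\ell_M^s(0)$. This
number is positive and has a positive limit as $M\to\infty$. It is therefore
enough to bound $(\alpha+1)Z_4/Z_4^\circ$ from below. Let $\rho^\circ$ be the
one-point density of the $\beta=4$ ensemble with weight $w^\circ$. Since
$\pi(x)/x^k\ge1+\pi(0)x^{-k}$, we have
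$\prod_i\pi(x_i)/x_i^k\ge\pi(0)\sum_ix_i^{-k}$. Taking expectations gives
\[
Z_4/Z_4^\circ\ge\pi(0)\int_0^\infty x^{-k}\rho^\circ(x)\,dx .
\]
By \eqref{short} and \eqref{massless} for the exponent $\gamma$, we have
$2\rho^\circ(x)=K^\circ(x,x)-v_0(x)\int_0^xu_0$. As $x\to0$, these functions
satisfy $u_0v_0\sim\frac\gamma2\KK^\circ(0,0)\,x^{\gamma-1}$ and
$\int_0^xu_0\sim2xu_0/(\gamma+2)$. Hence, for fixed $M$ and uniformly for
$\alpha$ near $-1$,
\[
x^{-k}\rho^\circ(x)=x^\alpha\Big(\frac{\KK^\circ(0,0)}{\gamma+2}+O(x)\Big).
\]
At $\alpha=-1$ we have $\gamma=k-1$, so \eqref{values} gives
\[
\lim_{\alpha\downarrow-1}\,(\alpha+1)\frac{Z_4}{Z_4^\circ}
\ge\frac{\pi(0)\,\ell_{M-1}^k(0)}{(k+1)\,\Gamma(k)} .
\]
This too is positive and has a positive limit.

Thus $\det(I-BAC)=\det C_{00}$ is positive for all $\alpha\ge-1$, and at
$\alpha=-1,0$ it stays away from zero as $M\to\infty$. Both sides of \eqref{S1}
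are then analytic near every $\alpha\ge-1$. They agree for $\alpha>0$, hence also
at $\alpha=-1,0$. This completes the proof of both theorems. \qed

\end{document}
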